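\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dG}{d(\mathcal{G})}

\title{\LARGE \bf
Nearly Tight Step Bounds for Deterministic Distributed Submodular and Approximately Submodular Maximization with Value Oracles
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Agents on a connected graph of diameter $d$ must choose $K$ elements of a ground set $V$ to maximize the average of their monotone local functions. Distributed greedy selection does this in $Kd$ communication steps. We prove that this is optimal up to a factor $O(\log|V|)$, on every graph, among deterministic algorithms that access the local functions through polynomially many evaluations, provided that $|V|\ge K^3$. Message size and local computation are otherwise unrestricted. For submodular functions, such algorithms need $\Omega(d\min\{K,1/\epsilon\}/\log|V|)$ steps to guarantee the ratio $1-1/e-\epsilon$. The bound persists, up to polylogarithmic factors, with quasipolynomially many evaluations, and there we match it for all $\epsilon\le1/2$ with a new deterministic algorithm. For any fixed submodularity ratio $\gamma<1$ and fixed number $n\ge2$ of agents, exceeding the ratio $1-e^{-\gamma/n}$ by a constant already takes $\Omega(Kd/\log|V|)$ steps with polynomially many evaluations. This is the ratio obtained by dividing the budget evenly among the agents.
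\end{abstract}

\section{Introduction}
In tasks such as sensor placement \cite{krause}, a group of agents must settle on one small set of resources, although each agent can only assess the value of a set to itself. When the local objectives are submodular, the greedy algorithm gives the ratio $1-1/e$ \cite{nwf}. When they have submodularity ratio $\gamma$, it gives $1-e^{-\gamma}$ \cite{daskempe}. Ye and Sundaram \cite{ye} showed how to obtain both guarantees over a communication graph $\mathcal{G}$, up to an error that decays exponentially in the number of steps spent on each selection.

Their algorithm reaches a network-wide agreement once for every selected element. With budget $K$ and diameter $\dG$, it therefore takes at least $K\dG$ steps. The tradeoff between steps and performance in \cite{ye} concerns that one algorithm, and there is an evident reason to hope for a better one: between two messages, an agent can run an entire sequential optimization on its own function and report everything it has found. In this paper we show that, for deterministic agents who learn their functions by evaluating them, this freedom gains almost nothing.

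\subsection*{Related Work}
The decentralized continuous greedy method of \cite{mokhtari} approaches $1-1/e$ at a sublinear rate using sampling and rounding. The randomized algorithms of \cite{ene,brs} reach $1-1/e-\epsilon$ in $O(\epsilon^{-2}\log|V|)$ rounds of parallel evaluations, each of which can be carried out over a graph in $\dG$ steps. Their sampling technique fails under the submodularity ratio alone \cite{qian}.

The closest lower bounds concern parallel rounds. Balkanski and Singer \cite{bs} proved that a constant ratio needs $\Omega(\log|V|/\log\log|V|)$ rounds. Li, Liu and Vondr\'ak \cite{llv} proved that $1-1/e-\epsilon$ needs $\Omega(\min\{\epsilon^{-1},\epsilon^{-1/3}\log^{2/3}|V|\})$ rounds, for $\epsilon$ down to a small inverse power of $|V|$. These results cover randomized algorithms, which ours do not. However, they charge for every dependent evaluation, whereas dependent local evaluations cost an agent no communication. The communication lower bounds for sums of valuations in \cite{dv}, and for partitioned ground sets in \cite{ak}, restrict the number of transmitted bits. A recent preprint \cite{knapsack} shows that a deterministic centralized algorithm needs $\Omega(|V|^{4/3})$ evaluations to attain exactly $1-1/e$. That bound does not constrain algorithms with a larger polynomial budget.

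Our proofs borrow several ideas. We hide an optimal set as in \cite{nw,harshaw}, and we put a convex penalty inside an exponential as in \cite{llv}. We answer evaluations before fixing the function, in the manner of resisting oracles \cite{ny,guzman} and of \cite{knapsack}. Splitting a hard objective between distant agents comes from distributed convex optimization \cite{as,scaman}. Our algorithm uses the set designs of \cite{nisan}, multiplicative weights with a prediction term as in \cite{sl}, and exponential weighting of the iterations as in \cite{harshaw}. Fixed families of query sets for unconstrained submodular maximization are studied in \cite{auv}.

\subsection*{Contributions}
All our lower bounds concern deterministic algorithms in the value oracle model and assume $|V|\ge K^3$. They hold on every connected graph with at least two agents and allow messages of any size. We state them here for polynomially many evaluations.

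First, for submodular functions, the ratio $1-1/e-\epsilon$ needs $\Omega(\dG\min\{K,1/\epsilon\}/\log|V|)$ steps (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tradeoff}). In particular, the $K$ agreements in \cite{ye} are necessary for $1-1/e$, up to a logarithmic factor.

Second, we give a deterministic algorithm that reaches $1-1/e-\epsilon$ in $O(\dG\epsilon^{-1}\log|V|)$ steps with quasipolynomially many evaluations (Theorem~\ref{thm:upper}). The lower bound extends to that budget, so there the optimal tradeoff is determined up to polylogarithmic factors.

Third, fix a submodularity ratio $\gamma<1$ and an integer $m\ge2$. On any graph with at least $m$ agents, exceeding $1-e^{-\gamma/m}$ by a constant needs $\Omega(K\dG/\log|V|)$ steps (Theorem~\ref{thm:weak}).

The main new tool is an adversary under which the progress that one agent makes by local computation is offset by losses of the others.

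\subsection*{Notation and terminology}
For a set function $f$, we write $f(A|B)=f(A\cup B)-f(B)$, $f(v|B)=f(\{v\}|B)$ and $S+v=S\cup\{v\}$. A subset of $V$ is identified with its indicator vector. For $x\in\mathbb{R}^V$, let $x(A)=\sum_{v\in A}x_v$. The partial derivative in $x_v$ is $\partial_v$, and $\partial_A=\sum_{v\in A}\partial_v$. We write $(z)_+=\max\{z,0\}$, and $\langle\cdot,\cdot\rangle$ for the inner product. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend only on parameters described as fixed.

\section{Problem Formulation}\label{sec:model}
\begin{definition}
A function $f:2^V\to\mathbb{R}_{\ge0}$ is normalized if $f(\emptyset)=0$, and monotone if $f(v|S)\ge0$ for all $v$ and $S$. It is submodular if $f(v|S+u)\le f(v|S)$ for all $S$ and all distinct $u,v\notin S$.
\end{definition}

Let $\mathcal{G}$ be a connected undirected graph on $n\ge2$ agents, with diameter $\dG$. Agent $i$ has a normalized monotone function $f_i$. Given $2\le K\le|V|$, the agents wish to solve
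\begin{equation}\label{eq:problem}
\max_{S\subseteq V,\ |S|\le K}f(S),\qquad f\triangleq\frac1n\sum_{i=1}^nf_i.
\end{equation}
An optimal solution is denoted by $S^*$.

\begin{definition}\label{def:alg}
Let $T\ge0$ and $c\ge1$ be integers. In a deterministic $(T,c)$-algorithm, every agent performs an arbitrary deterministic computation at each time $t=0,\dots,T$. During this computation it may evaluate its own function on any subsets of $V$, choosing each subset after seeing the previous answers. Between consecutive times, it sends arbitrary messages to its neighbors. An agent learns about its function only through evaluations, and it makes at most $|V|^c$ of them in total, whatever the answers are. At time $T$, a designated agent outputs a set $\bar S$ with $|\bar S|\le K$.
\end{definition}

The algorithm may depend on $\mathcal{G}$, $V$, $K$ and the class of functions. A fixed $c$ gives a polynomial budget, but we also let $c$ grow with $|V|$. The algorithm \emph{guarantees the ratio} $\rho$ on a class if $f(\bar S)\ge\rho f(S^*)$ whenever all $f_i$ belong to that class.

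\begin{remark}\label{rem:greedy}
If all agents evaluate the same list of sets and flood the answers, then after $\dG$ steps they all know $f$ on that list. We call this an \emph{exchange}. Replacing each consensus phase of \cite{ye} by an exchange gives a deterministic $(K\dG,2)$-algorithm with the exact greedy guarantees. Some limit on evaluations is needed for a lower bound, since otherwise one exchange reveals all of $f$.
\end{remark}

\begin{assumption}\label{ass:size}
The ground set satisfies $|V|\ge K^3$.
\end{assumption}

\begin{remark}\label{rem:diam}
If $T<\dG/2$, some agent is too far from the designated agent to influence $\bar S$. Give all other agents the zero function, and give this agent the function $|S\setminus\bar S|$. Under Assumption~\ref{ass:size} we get $f(\bar S)=0<f(S^*)$. So every positive ratio needs $T\ge\dG/2$.
\end{remark}

\section{Adversarial Evaluation Procedure}\label{sec:adversary}
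We choose $m\ge2$ agents that are far apart, label them $1,\dots,m$, and give the zero function to everyone else. The value that agent $i$ sees for a set $S$ will depend on $|S|$ and on a penalty $D_i(S)\in[0,|S|]$. We call
\[
h_i(S)\triangleq|S|-D_i(S)
\]
the \emph{credit} of $S$ for agent $i$. An agent can find sets of nearly full credit by local computation. We will ensure that the $m$ credits of the output add up to little more than $K$, although the optimal set has credit close to $K$ for every agent. The penalties will be of the following kind.

\begin{definition}\label{def:penalty}
Let $O\subseteq V$ with $|O|=K$. An $(O,\kappa,\beta)$-penalty is a convex $C^2$ function $D:\mathbb{R}^V\to\mathbb{R}$ with $D(0)=0$ that satisfies, at every point and for all $u,v\in V$ and $W\subseteq O$,
\begin{gather*}
0\le\partial_vD\le1,\qquad \partial_OD\le\kappa,\\
|\partial_u\partial_vD|\le\beta,\qquad|\partial_W\partial_vD|\le\beta\kappa.
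\end{gather*}
\end{definition}

We build penalties from a smoothed maximum in which terms far below the maximum have no effect at all. This lets us change a penalty without changing earlier answers. Fix $w>0$ and $q\ge3$. Given a nonempty list $\mathcal{L}$ of at most $e^q$ pairs $(X,\tau)$, with $X\subseteq V$ and $\tau\in\mathbb{R}$, define $D_{\mathcal{L}}(x)$ by
\begin{equation}\label{eq:smooth}
\sum_{(X,\tau)\in\mathcal{L}}\Big(1+\frac{x(X)-\tau-D_{\mathcal{L}}(x)}{w}\Big)_+^q=1.
\end{equation}

\begin{lemma}\label{lem:smooth}
Eq.~\eqref{eq:smooth} defines a convex $C^2$ function $D=D_{\mathcal{L}}$ with the following properties, where $\|A\|\triangleq\max_{(X,\tau)\in\mathcal{L}}|A\cap X|$.

(a) $D(x)\ge x(X)-\tau$ for all $(X,\tau)\in\mathcal{L}$.

(b) Appending pairs with $x(X)-\tau\le D(x)-w$ does not change the value at $x$.

(c) $0\le\partial_AD\le\|A\|$ and $|\partial_A\partial_BD|\le\frac{8q}{w}\|A\|\|B\|$ for all $A,B\subseteq V$.
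\end{lemma}
\begin{proof}
As a function of the unknown, the left side of \eqref{eq:smooth} decreases continuously from $\infty$ to $0$, with a negative derivative wherever it is positive. So the solution is unique, and it is $C^2$ by the implicit function theorem. Write the $j$th summand as $z_j^q$. Then $0\le z_j\le1$, which gives (a). The pairs in (b) contribute zero.

Differentiating \eqref{eq:smooth} once and twice gives
\begin{align*}
\nabla D&=\frac{\sum_jz_j^{q-1}X_j}{\sum_jz_j^{q-1}},\\
\nabla^2D&=\frac{q-1}{w}\cdot\frac{\sum_jz_j^{q-2}(X_j-\nabla D)(X_j-\nabla D)^{\top}}{\sum_jz_j^{q-1}}.
\end{align*}
Thus $D$ is convex, and both $\partial_AD$ and $|A\cap X_j|$ lie in $[0,\|A\|]$. Finally, $\sum_jz_j^{q-1}\ge1$, and H\"older's inequality gives $\sum_jz_j^{q-2}\le|\mathcal{L}|^{2/q}\le e^2<8$. This proves (c).
\end{proof}

Suppose that agents $1,\dots,m$ have pairwise distances at least $\ell\ge1$, and let $r\triangleq\lfloor T/\ell\rfloor+2$. For $p=0,\dots,r-2$, phase $p$ consists of the times in $[p\ell,(p+1)\ell)$. An answer given to one of these agents cannot affect another of them within the same phase. We may therefore process a phase one agent at a time, in $m$ \emph{turns}. Once these phases are over, $\bar S$ is determined. We add a phase $r-1$ in which each of the $m$ agents evaluates only $\bar S$.

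Algorithm~\ref{alg:adversary} specifies the answers. It takes a response rule $P(\cdot,\cdot)$ and a constant $P_\infty$, which we choose later. It keeps a list $\mathcal{L}_i$ and a family $\mathcal{Q}_i$ of recorded sets for each $i\le m$, and $D_i$ always denotes the current $D_{\mathcal{L}_i}$. Evaluations by the other agents are answered with zero.

\begin{algorithm}
\textbf{Input:} a deterministic $(T,c)$-algorithm, $P$, $P_\infty$\\
\textbf{Design parameters:} $w>0$, $q=2mc\ln|V|$\\
\textbf{Output:} $D_1,\dots,D_m$
\caption{Adversarial Evaluation Procedure}\label{alg:adversary}
\begin{algorithmic}[1]
\State $k=0$; $\mathcal{L}_i=\{(\emptyset,0)\}$ and $\mathcal{Q}_i=\{\emptyset\}$ for all $i\le m$
\For{$p=0,\dots,r-1$ and, for each $p$, $i=1,\dots,m$}
\State $k=k+1$
\For{each tuple $(Q_j)_{j\ne i}\in\prod_{j\ne i}\mathcal{Q}_j$ new to $i$}
\State $X=\bigcup_{j\ne i}Q_j$
\State $\tau=|X|-\sum_{j\ne i}h_j(Q_j)+kw$
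\State Append $(X,\tau)$ to $\mathcal{L}_i$
\EndFor
\For{each $Q$ that agent $i$ evaluates in phase $p$}
\If{$|Q|\le K^{5/4}$}
\State Answer $P(|Q|,D_i(Q))$ and add $Q$ to $\mathcal{Q}_i$
\Else
\State Answer $P_\infty$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The penalty $D_i$ stays fixed in lines 9--15. This is why it does not matter how the evaluations within a turn depend on each other.

\begin{lemma}\label{lem:adversary}
Suppose Assumption~\ref{ass:size} holds and $m\le|V|$. Let
\begin{equation}\label{eq:kb}
\kappa=8mc,\qquad\beta=16mc\ln|V|/w.
\end{equation}
There is a set $O$ for which the functions $D_i$ and the set $\bar S$ produced in Algorithm~\ref{alg:adversary} satisfy the following.

(a) Each $D_i$ is an $(O,\kappa,\beta)$-penalty, and $|\bar S\cap O|\le\kappa$.

(b) $\frac1m\sum_{i=1}^mh_i(\bar S)\le K/m+rw$.

(c) Suppose that $f_i=0$ for $i>m$, and that for $i\le m$,
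\[
f_i(S)=\begin{cases}P(|S|,D_i(S)),&|S|\le K^{5/4},\ |S\cap O|\le\kappa,\\ P_\infty,&|S|>K^{5/4}.\end{cases}
\]
Then the $(T,c)$-algorithm outputs $\bar S$ on $f_1,\dots,f_n$.
\end{lemma}
\begin{proof}
Each $\mathcal{Q}_i$ has at most $|V|^c+2$ members, so $|\mathcal{L}_i|\le1+(|V|^c+2)^{m-1}\le e^q$ and Lemma~\ref{lem:smooth} applies. We show by induction that the value of $D_i$ on a set in $\mathcal{Q}_i$ never changes, and that after turn $k$,
\begin{equation}\label{eq:invariant}
\sum_{j=1}^mh_j(Q_j)\le\Big|\bigcup_{j=1}^mQ_j\Big|+kw\quad\text{whenever all }Q_j\in\mathcal{Q}_j.
\end{equation}
This holds for $k=0$. Let turn $k$ belong to agent $i$. A pair $(X,\tau)$ appended in this turn satisfies, for every $Q$,
\begin{equation}\label{eq:identity}
|Q|-(|Q\cap X|-\tau)=|Q\cup X|-\sum_{j\ne i}h_j(Q_j)+kw.
\end{equation}
If $Q$ was already in $\mathcal{Q}_i$, the right side is at least $h_i(Q)+w$, by \eqref{eq:invariant} for $k-1$. Hence $|Q\cap X|-\tau\le D_i(Q)-w$, and $D_i(Q)$ is unchanged by Lemma~\ref{lem:smooth}(b). After line 8, every tuple $(Q_j)_{j\ne i}$ has a pair in $\mathcal{L}_i$, appended in some turn $k'\le k$. By Lemma~\ref{lem:smooth}(a), $h_i(Q)$ is at most the right side of \eqref{eq:identity} with $k'$ in place of $k$, for every $Q$. This gives \eqref{eq:invariant} for $k$. Taking $k=mr$ and all $Q_j=\bar S$ proves (b).

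Now draw a set $O$ of size $K$ uniformly at random. The probability that it meets a given recorded set in at least $8c$ elements is at most
\[
\frac{1}{(8c)!}\Big(\frac{K^{9/4}}{|V|}\Big)^{8c}\le\frac{|V|^{-2c}}{8!}.
\]
There are at most $m(|V|^c+2)\le2|V|^{2c}$ recorded sets. So we can fix an $O$ that meets each of them, including $\bar S$, in fewer than $8c$ elements. Then $\|O\|\le\kappa$ for every list. Also $D_i(\emptyset)=0$, because $\emptyset$ is recorded from the start. Lemma~\ref{lem:smooth}(c) now gives (a). The functions in (c) agree with every answer given, so the deterministic algorithm repeats the same run on them.
\end{proof}

\section{Convergence Analysis}\label{sec:lower}
We now turn a penalty into a submodular function. The curvature of $1-e^{-|S|/K}$ can absorb a small multiple $\lambda D$ of a smooth penalty. The difficulty is that $O$ must have value close to $1$, which leaves almost no curvature among the elements of $O$. We deal with this by making the penalty linear in those elements, and by removing its dependence on the other elements once most of $O$ is present.

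\begin{lemma}\label{lem:submodular}
Let $K$ exceed a sufficiently large absolute constant. Let $D$ be an $(O,\kappa,\beta)$-penalty, where $\kappa$ is an integer with $16\le\kappa\le K/20$, and let
\[
0<\lambda\le\min\{1/4,\ (1100\beta\kappa^2K)^{-1}\}.
\]
There is a normalized monotone submodular $\hat f$ such that

(a) $\hat f(S)=\min\{1-e^{-(|S|-\lambda D(S))/K},1-1/K\}$ whenever $|S\cap O|\le\kappa$;

(b) $\hat f(S)=1-1/K$ whenever $|S|>K^{5/4}$;

(c) $\hat f(O)\ge1-\lambda/10-2\kappa/K$.
\end{lemma}
\begin{proof}
For $S\subseteq V$, write $W=S\cap O$ and $U=S\setminus O$. Let
\begin{align*}
\tilde E(S)&=\max\{\partial_WD(U),\ |W|-0.9K\},\\
E(S)&=\begin{cases}D(S)-D(U),&|W|\le\kappa,\\ \tilde E(S),&|W|>\kappa,\end{cases}\\
b(S)&=(|W|-\lambda E(S))/K.
\end{align*}
Let $b_0=(\kappa+2)/K$. Define the convex decreasing function $\psi$ by $\psi(z)=e^{-z}$ for $z\le b_0$ and $\psi(z)=e^{-b_0}(1+b_0-z)$ for $z\ge b_0$. Set
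\begin{gather*}
g(S)=e^{-(|U|-\lambda D(U))/K}\,\psi(b(S)),\\
\hat f=\min\{1-g,\ 1-1/K\}.
\end{gather*}
Since $0\le E(S)\le|W|$, we have $0\le b(S)\le|W|/K\le1$ and $g>0$. Part (a) holds because $b(S)\le b_0$ there, and it gives $\hat f(\emptyset)=0$. Part (b) holds because $\psi(z)\le e^{-z}$ implies $g(S)\le e^{-3|S|/(4K)}$. Part (c) holds because $E(O)=0.1K$ implies $g(O)\le b_0+\lambda/10$.

Truncating a monotone submodular function preserves both properties. It remains to show that $g$ is decreasing and supermodular. Let $\phi=-\ln g$, $\Lambda=-\ln\psi$ and $\delta=1/(1100K^2)$. Then $\lambda\beta\kappa^2/K\le\delta$, and $1\le\Lambda'(z)\le1/(1-z)$ on $[0,1)$. If $|W|\le\kappa+2$, then $\tilde E(S)=\partial_WD(U)$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|D(S)-D(U)-\tilde E(S)|\le\beta(\kappa+2)^2/2\le\beta\kappa^2.
\end{equation}
In particular, $|E-\tilde E|\le\beta\kappa^2$ on all sets.

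\emph{First differences.} Adding $v\in O\setminus S$ raises $\tilde E$ by at most $1$, so $b(v|S)\ge(1-\lambda)/K-2\delta\ge1/(2K)$. Since $\Lambda'\ge1$, we get $\phi(v|S)\ge1/(2K)$.

Adding $v\notin O\cup S$ changes $\tilde E$ by at most $\beta\kappa$, so $|b(v|S)|\le3\delta$. If $|W|\ge0.95K$, then $E=|W|-0.9K$ at both sets, because $\partial_WD\le\kappa\le0.05K$. In that case $b(v|S)=0$. Otherwise $b\le0.95$ at both sets, and $\Lambda'\le20$ between the two values. In both cases,
\begin{equation}\label{eq:first}
\Big|\phi(v|S)-\frac{1-\lambda D(v|U)}{K}\Big|\le60\delta.
\end{equation}
Thus $\phi(v|S)\ge1/(2K)$ for every $v\notin S$, and $g$ is decreasing.

\emph{Second differences.} Take distinct $u,v\notin S$, and let $\Delta=\phi(v|S+u)-\phi(v|S)$, which is symmetric in $u$ and $v$. If $v\notin O$, then \eqref{eq:first} at $S$ and at $S+u$ gives $\Delta\le120\delta+\lambda\beta/K\le121\delta$. If $u,v\in O$ and $|W|\le\kappa$, then $b\le b_0$ at all four sets involved. By \eqref{eq:taylor}, $\phi$ is within $\delta$ of $(|\cdot|-\lambda D(\cdot))/K$ at these sets, so $\Delta\le5\delta$. In each of these cases,
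\begin{align*}
&\frac{g(S+u+v)-g(S+u)-g(S+v)+g(S)}{g(S)}\\
&\quad\ge(1-e^{-\phi(u|S)})(1-e^{-\phi(v|S)})-121\delta\\
&\quad\ge\frac{1}{9K^2}-\frac{121}{1100K^2}>0.
\end{align*}

The remaining case is $u,v\in O$ with $|W|>\kappa$. Here $U$ is the same for all four sets, and on them
\[
Kb=|W|-\lambda\partial_WD(U)-\lambda\big(|W|-\partial_WD(U)-0.9K\big)_+.
\]
The map $W\mapsto|W|-\partial_WD(U)$ is additive with nonnegative weights, so a convex function of it is supermodular. Hence $b$ is submodular and increasing in $W$. As $\psi$ is convex and decreasing, $\psi(b)$ is supermodular on these sets, and so is $g$.
\end{proof}

Lemmas~\ref{lem:adversary} and \ref{lem:submodular} limit the convergence of every deterministic algorithm.

\begin{theorem}\label{thm:lower}
There are absolute constants $a,C>0$ with the following property. Suppose Assumption~\ref{ass:size} holds. For every connected graph $\mathcal{G}$ with $n\ge2$ and every deterministic $(T,c)$-algorithm for Problem~\eqref{eq:problem}, there are normalized monotone submodular local functions with $f(S^*)>0$ and
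\[
\frac{f(\bar S)}{f(S^*)}\le1-\frac1e-\frac{a\,\dG}{c^3(T+\dG)\ln|V|}+\frac{Cc}{K}.
\]
\end{theorem}
\begin{proof}
If $K/c$ is below any given absolute constant, the right side exceeds $1$ for a suitable $C$. So assume that $K/c$ is large. Take $m=2$ agents at distance $\ell=\dG$, and let $w=K/(4r)$. Then \eqref{eq:kb} gives $\kappa=16c$ and $\beta=128cr\ln|V|/K$. Set
\[
\lambda=(1100\beta\kappa^2K)^{-1}=\Theta\big((c^3r\ln|V|)^{-1}\big).
\]
Run Algorithm~\ref{alg:adversary} with the $P$ and $P_\infty$ given by Lemma~\ref{lem:submodular}(a) and (b), which do not depend on $O$. Let $f_1,f_2$ be the functions that Lemma~\ref{lem:submodular} builds from $D_1,D_2$. By Lemma~\ref{lem:adversary}, the algorithm outputs $\bar S$, and the average of the two credits $h_i(\bar S)$ is at most $3K/4$.

Since $|\bar S|-\lambda D_i(\bar S)=(1-\lambda)|\bar S|+\lambda h_i(\bar S)$, Jensen's inequality yields
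\[
\frac{f_1(\bar S)+f_2(\bar S)}{2}\le1-e^{-1+\lambda/4}\le1-\frac1e-\frac{\lambda}{4e}.
\]
On the other hand, $f_i(O)\ge1-\lambda/10-2\kappa/K\ge7/8$ for $i=1,2$. Using $\frac{1}{4e}>\frac1{10}(1-\frac1e)+\frac1{40}$, we obtain
\[
\frac{f(\bar S)}{f(O)}\le1-\frac1e-\frac{\lambda}{40}+\frac{2\kappa}{K}.
\]
The theorem follows because $r\le2(T+\dG)/\dG$.
\end{proof}

For fixed $c$, the error after $T\ge\dG$ steps is thus $\Omega(\dG/(T\log|V|))$ until $T$ is of order $K\dG/\log|V|$. The exponential convergence in \cite{ye} is obtained with $K$ rounds of agreement. Theorem~\ref{thm:lower} shows that no deterministic method with a polynomial budget can converge exponentially much sooner.

\begin{remark}
A centralized algorithm with $R$ rounds of parallel evaluations can be run on a single edge in $R$ steps. Hence, under Assumption~\ref{ass:size}, a deterministic centralized algorithm with polynomially many evaluations needs $\Omega(K/\log|V|)$ rounds to guarantee $1-1/e$.
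\end{remark}

\section{Distributed Batch Greedy Algorithm}\label{sec:upper}
We next show that the rate $\dG/T$ can be attained up to logarithmic factors, given a larger budget of evaluations. The algorithm adds a batch of elements in each exchange. We ask only that any shortfall in the value of a batch be matched by a drop in the marginal values of the candidates. Since marginal values never increase, these drops can be accounted for over the whole run.

Batches are sequences of elements, possibly with repetitions. We write $|A|$ for the length of a sequence $A$, and we treat $A$ as a set when it is the argument of a set function. The next result is proved in the appendix.

\begin{lemma}\label{lem:batch}
Given a probability vector $p$ on $V$ and an integer $1\le s\le|V|$, one can construct a family $\mathcal{A}(p,s)$ of $\exp(O(\log^{11}|V|))$ sequences, with lengths in $[s/240,s]$, that has the following property. Let $\mu_v:2^V\to[0,1]$, $v\in V$, be any nonincreasing functions, and let $\bar\mu=\sum_vp_v\mu_v$. Then some $A=(v_1,\dots,v_{|A|})\in\mathcal{A}(p,s)$ satisfies
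\begin{multline}\label{eq:batch}
\sum_{j=1}^{|A|}\mu_{v_j}(\{v_1,\dots,v_{j-1}\})\\
\ge|A|\bar\mu(\emptyset)-2s\big(\bar\mu(\emptyset)-\bar\mu(A)\big)-\frac1{|V|}.
\end{multline}
\end{lemma}

Every agent runs Algorithm~\ref{alg:batch}, in which $M$ is a guess for $f(S^*)/K$. For the current set $S_t$, we use
\begin{equation}\label{eq:mu}
\mu_v(A)=\min\{f(v|S_t\cup A)/M,\,1\},\qquad x_t(v)=\mu_v(\emptyset).
\end{equation}
One initial exchange gives $x_0$. Line 5 takes one exchange, on the sets $S_t\cup A'$ and $(S_t\cup A')+v$ for all $v\in V$ and all prefixes $A'$ of sequences in the family. That exchange also gives $x_{t+1}$. All agents see the same values and make the same choices.

\begin{algorithm}
\textbf{Input:} $f_i$, $K$, $\mathcal{G}$\\
\textbf{Design parameters:} $M>0$, $s\in\{1,\dots,K\}$, $\sigma=30s$\\
\textbf{Output:} $S_t$
\caption{Distributed Batch Greedy Algorithm}\label{alg:batch}
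\begin{algorithmic}[1]
\State $t=0$, $S_0=\emptyset$, $k_0=0$, $y_0=0\in\mathbb{R}^V$
\While{$k_t\le K-s$}
\State If $\max_vx_t(v)<1$ for the first time, reset $y_t=0$
\State Set $p_t(v)\propto\exp(y_t(v)/\sigma+2x_t(v))$
\State Find the first $A_t\in\mathcal{A}(p_t,s)$ satisfying \eqref{eq:batch} for \eqref{eq:mu}
\State $S_{t+1}=S_t\cup A_t$, $k_{t+1}=k_t+|A_t|$
\State $\omega_t=e^{k_{t+1}/K}$, $y_{t+1}=y_t+\omega_t|A_t|x_t$
\State $t=t+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weights}
Suppose $f$ is normalized, monotone and submodular, and $f(S^*)\le KM\le2f(S^*)$. Then Algorithm~\ref{alg:batch} stops after $R\le240K/s$ iterations, with $|S_R|\le K$ and
\[
f(S_R)\ge\big(1-1/e-O(s\ln|V|/K)\big)f(S^*).
\]
\end{lemma}
\begin{proof}
The bounds on $R$ and $|S_R|$ follow from the batch lengths. Fix an iteration $t$, and define
\[
H(z)=\ln\sum_v e^{y_t(v)/\sigma+zx_t(v)},\qquad\Phi_t=H(1).
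\]
Let $u=\omega_t|A_t|/\sigma\le1$ and $\Delta_t=x_t-x_{t+1}\in[0,1]^V$. Let $\tilde p$ be the probability vector proportional to $e^{y_t/\sigma+(1+u)x_t}$. Before any reset of $y_{t+1}$, we have
\[
\Phi_{t+1}=H(1+u)+\ln\langle\tilde p,e^{-\Delta_t}\rangle.
\]
Since $H$ is convex and $H'(2)=\langle p_t,x_t\rangle$, the first term is at most $\Phi_t+u\langle p_t,x_t\rangle$. Since $\tilde p\ge p_t/e$ and $e^{-z}\le1-z/2$ on $[0,1]$, the second is at most $-\langle p_t,\Delta_t\rangle/(2e)$. Now $\sigma/(2e)\ge2s\omega_t$, and the left side of \eqref{eq:batch} is at most $f(A_t|S_t)/M$. Therefore
\begin{align}
\sigma(\Phi_{t+1}-\Phi_t)&\le\omega_t\big(|A_t|\langle p_t,x_t\rangle-2s\langle p_t,\Delta_t\rangle\big)\nonumber\\
&\le\omega_t\big(f(A_t|S_t)/M+1/|V|\big).\label{eq:potential}
\end{align}

Line 3 divides the iterations into at most two stages. At the start of a stage $I$ we have $\Phi\le1+\ln|V|$, and at its end $\sigma\Phi\ge\max_vy(v)$. There are at most $K\le|V|$ iterations. Summing \eqref{eq:potential} over $I$ gives
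\begin{multline}\label{eq:stage}
\sum_{t\in I}\omega_tf(A_t|S_t)\ge\max_v\sum_{t\in I}\omega_t|A_t|Mx_t(v)\\-O(Ms\ln|V|).
\end{multline}
Let $G_t=f(S^*)-f(S_t)\ge0$. In the stage before the reset, some $v$ has $x_t(v)=1$ throughout, and $M\ge G_t/K$. In the stage after it, $Mx_t(v)=f(v|S_t)$, and $\sum_{v\in S^*}f(v|S_t)\ge G_t$ by submodularity. In both stages, the maximum in \eqref{eq:stage} is thus at least $\sum_{t\in I}\omega_t|A_t|G_t/K$. Moreover,
\[
e^{k_{t+1}/K}G_{t+1}-e^{k_t/K}G_t\le\omega_t\Big(\frac{|A_t|G_t}{K}-f(A_t|S_t)\Big).
\]
Summing over all $t$ yields $e^{k_R/K}G_R\le f(S^*)+O(Ms\ln|V|)$. The claim follows from $k_R>K-s$ and $M\le2f(S^*)/K$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every connected $\mathcal{G}$ and $\epsilon\in(0,1)$, there is a deterministic $(T,c)$-algorithm with
\[
T=O(\dG\epsilon^{-1}\log|V|),\qquad c=O(\log^{10}|V|),
\]
that guarantees the ratio $1-1/e-\epsilon$ for normalized monotone submodular local functions. All agents obtain the same set.
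\end{theorem}
\begin{proof}
Let $s=\lfloor\epsilon K/(C'\ln|V|)\rfloor$ for a large constant $C'$. If $s=0$, the algorithm of Remark~\ref{rem:greedy} suffices. Otherwise, one exchange gives $F_0=\max_vf(\{v\})$, and $F_0\le f(S^*)\le KF_0$. If $F_0=0$, output $\emptyset$. If not, run Algorithm~\ref{alg:batch} in parallel for $M=2^jF_0/K$, $j=0,\dots,\lceil\log_2K\rceil$, and output the best result. Lemma~\ref{lem:weights} applies to one of these runs.
\end{proof}

Combining Theorems~\ref{thm:lower} and \ref{thm:upper} with Remarks~\ref{rem:greedy} and \ref{rem:diam} gives the tradeoff. Here $1/0=\infty$.

\begin{corollary}\label{cor:tradeoff}
Suppose Assumption~\ref{ass:size} holds and $0\le\epsilon\le1/2$. On every connected graph with $n\ge2$, a deterministic $(T,c)$-algorithm that guarantees $1-1/e-\epsilon$ for normalized monotone submodular functions has
\[
T=\Omega\Big(\frac{\dG\min\{K,1/\epsilon\}}{c^4\log|V|}\Big).
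\]
If $c=\lceil C''\ln^{10}|V|\rceil$ for a sufficiently large constant $C''$, the least such $T$ equals $\dG\min\{K,1/\epsilon\}$ up to factors polylogarithmic in $|V|$.
\end{corollary}

\section{Nonsubmodular Objective Functions}\label{sec:weak}
For submodular functions, the lower bound approaches $K\dG$ only at high accuracy. We now show that for any fixed submodularity ratio below $1$, it applies at constant accuracy.

\begin{definition}\label{def:ratio}
A monotone function $f$ has submodularity ratio at least $\gamma$ if $\sum_{v\in A}f(v|B)\ge\gamma f(A|B)$ for all disjoint $A,B\subseteq V$.
\end{definition}

The inequality in Definition~\ref{def:ratio} resembles concavity. Since our penalties are convex, they can now be applied at almost full strength. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:weak}
Let $\gamma\in(0,1)$ and $\eta\in(0,1/4)$ satisfy $\gamma_1\triangleq\gamma e^{2\eta}<1$. There is $\delta_0=\delta_0(\gamma,\eta)>0$ with the following property. For every $(O,\kappa,\beta)$-penalty $D$ with $1\le\kappa\le\delta_0K$ and $\beta\kappa\le\delta_0$, there is a normalized monotone $\hat f$ with submodularity ratio at least $\gamma$ such that

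(a) $\hat f(S)=\min\{1-e^{-\gamma_1(|S|-(1-\eta)D(S))/K},1-\eta\}$ whenever $|S\cap O|\le\kappa$;

(b) $\hat f(S)=1-\eta$ whenever $|S|>K^{5/4}$;

(c) $\hat f(O)\ge1-4\eta$.
\end{lemma}

\begin{theorem}\label{thm:weak}
For every $\gamma\in(0,1)$, integer $m\ge2$ and $\epsilon>0$, there is $a=a(\gamma,m,\epsilon)>0$ with the following property. Suppose Assumption~\ref{ass:size} holds and $\mathcal{G}$ is connected with $n\ge m$. For every deterministic $(T,c)$-algorithm with
\[
T\le\frac{aK\dG}{c^2\ln|V|},
\]
there are normalized monotone local functions, each with submodularity ratio at least $\gamma$, for which $f(S^*)>0$ and
\[
f(\bar S)\le(1-e^{-\gamma/m}+\epsilon)f(S^*).
\]
\end{theorem}
\begin{proof}
Choose $\eta$ as in Lemma~\ref{lem:weak}, small enough that
\begin{equation}\label{eq:eta}
\frac{1-e^{-\gamma_1(1/m+2\eta)}}{1-4\eta}\le1-e^{-\gamma/m}+\epsilon.
\end{equation}
By Remark~\ref{rem:diam}, we may assume $T\ge\dG/2$. Then $K\ge c^2\ln|V|/(2a)$.

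Let $\ell=\max\{1,\lfloor\dG/(m-1)\rfloor\}\ge\dG/(2m)$. There are $m$ agents at pairwise distances at least $\ell$: take any $m$ agents if $\ell=1$, and otherwise space them along a shortest path of length $\dG$. The number of phases satisfies
\[
r\le\frac{4mT}{\dG}\le\frac{4maK}{c^2\ln|V|}.
\]
With $w=\eta K/r$, Eq.~\eqref{eq:kb} gives $\beta\kappa\le512m^3a/\eta$ and $\kappa/K\le16ma$. So Lemmas~\ref{lem:adversary} and \ref{lem:weak} apply when $a$ is small enough.

Run Algorithm~\ref{alg:adversary} with the $P$ and $P_\infty$ given by Lemma~\ref{lem:weak}(a) and (b), and let $f_i$ be the function built from $D_i$ for $i\le m$. By Lemma~\ref{lem:adversary}(b), the average over $i\le m$ of
\[
|\bar S|-(1-\eta)D_i(\bar S)=\eta|\bar S|+(1-\eta)h_i(\bar S)
\]
is at most $(1/m+2\eta)K$. By Jensen's inequality and Lemma~\ref{lem:weak}(c), $f(\bar S)/f(O)$ is at most the left side of \eqref{eq:eta}.
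\end{proof}

Fix $\gamma<1$ and $c$. With $m=2$, the theorem shows that on every graph any constant ratio above $1-e^{-\gamma/2}$ needs $\Omega(K\dG/\log|V|)$ steps. This covers the guarantee $1-e^{-\gamma}$ of \cite{ye}. With larger $m$, the same holds for every constant positive ratio once $n$ exceeds a suitable constant.

For a fixed number $n$ of agents, the threshold $1-e^{-\gamma/n}$ cannot be lowered. Let each agent select $\lfloor K/n\rfloor$ elements greedily for its own function, and let $\bar S$ be the union, which is known to all after $\dG$ steps. By Definition~\ref{def:ratio}, each selection closes at least a $\gamma/K$ fraction of the gap to $f_i(S^*)$. Hence
\[
f(\bar S)\ge\big(1-(1-\gamma/K)^{\lfloor K/n\rfloor}\big)f(S^*),
\]
and this ratio tends to $1-e^{-\gamma/n}$ as $K\to\infty$. Under Assumption~\ref{ass:size}, the best deterministic ratio for fixed $c\ge2$ therefore stays at $1-e^{-\gamma/n}+o(1)$ for all $T$ from $\dG$ to $o(K\dG/\log|V|)$. It reaches $1-e^{-\gamma}$ by $T=K\dG$.

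\section{Conclusions}
We showed that distributed greedy selection uses an optimal number of communication steps, up to a factor $O(\log|V|)$, among deterministic algorithms with polynomially many evaluations that achieve its guarantee when $|V|\ge K^3$. This holds on every connected graph, for submodular functions and for every fixed submodularity ratio. For submodular functions and a quasipolynomial budget, we determined the tradeoff between steps and accuracy up to polylogarithmic factors. Our lower bounds do not cover randomized algorithms, and we have not obtained the rate of Theorem~\ref{thm:upper} with a polynomial budget.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:batch}:}
Let $L=\lceil10\log_2|V|\rceil$. If $s\le500L$, take all sequences of length $s$. A sequence of $s$ independent samples from $p$ satisfies \eqref{eq:batch} in expectation, because each term on the left has expectation at least $\mathbb{E}\bar\mu(A)$. So assume $|V|\ge s>500L$, and let $\nu=s/(500L)>1$.

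Take $J=|V|^4$ items, and label them by elements of $V$ so that the label of a uniform item has a distribution within $|V|^{-3}$ of $p$ in $\ell_1$. For $|A|\le s$, using this distribution in place of $p$ changes the right side of \eqref{eq:batch} by at most $3|V|^{-2}$. We use it in $\bar\mu$ from now on.

\emph{Random sets from few bits.} Let $k$ be the least power of two above $C_1L^5$, for a large constant $C_1$. Assign to each item $j$ a distinct polynomial of degree less than $L$ over $\mathbb{F}_k$, and let $I_j\subseteq\mathbb{F}_k^2$ be its graph. Each $I_j$ has $k$ points, and two of them share fewer than $L$ points. Place independent fair bits on $\mathbb{F}_k^2$, and let $Z_j$ be their sum over $I_j$. Let $z_0$ be the largest integer with $\Pr[Z_j\ge z_0]\ge\nu/J$, and define
\[
Y_i=\{j:Z_j\ge z_0-iL\},\qquad i=0,\dots,2L.
\]

Hoeffding's inequality gives $z_0\le k/2+\sqrt{kL}$. For $0\le z\le k/2+2\sqrt{kL}$, the ratio $\Pr[Z_j=z+1]/\Pr[Z_j=z]$ equals $(k-z)/(z+1)\ge1-O(\sqrt{L/k})$. So for $z\le z_0$, each of the next $\lfloor\sqrt{k/L}\rfloor$ values has probability $\Omega(\Pr[Z_j=z])$. It follows that
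\[
\Pr[Z_j\ge z]\le\big(1+O(\sqrt{L/k})\big)\Pr[Z_j\ge z+1].
\]
Applying this at most $3L^2$ times, starting from $z=z_0$, shows that for $C_1$ large enough,
\begin{equation}\label{eq:mean}
\nu\le\mathbb{E}|Y_i|\le2\nu,\qquad i=0,\dots,2L.
\end{equation}

Make $100L$ independent copies of this construction, on disjoint sets of items. Let $A_i$ be the union of the copies of $Y_i$, read as a sequence of labels in a fixed order. Then $\mathbb{E}|A_i|\le2s/5$. Let $\mathcal{A}(p,s)$ consist of all outcomes of $A_0,\dots,A_L$ with length in $[s/240,s]$. The number of bits is $100Lk^2=O(L^{11})$, which gives the stated size.

\emph{Domination.} Resample the bits in $I_j$ conditionally on $j\in A_i$, and keep all other bits. This produces the conditional law given $j\in A_i$, and it changes every other sum by less than $L$. Hence
\begin{equation}\label{eq:dominate}
\mathbb{E}\big[\chi(A_i\setminus\{j\})\,\big|\,j\in A_i\big]\le\mathbb{E}\chi(A_{i+1})
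\end{equation}
for every nondecreasing function $\chi$ of sets of items. The same holds for $Y_i$.

\emph{Lengths.} Let $i\le L$. By repeated use of \eqref{eq:dominate}, the $L$th factorial moment of $|A_i|$ is at most $\prod_{t=0}^{L-1}\mathbb{E}|A_{i+t}|\le(2s/5)^L$. Since $s-L\ge4s/5$, Markov's inequality gives $\Pr[|A_i|>s]\le2^{-L}$.

Similarly, \eqref{eq:mean} and \eqref{eq:dominate} give $\mathbb{E}|Y_i|^2\le(1+2\nu)\mathbb{E}|Y_i|\le3(\mathbb{E}|Y_i|)^2$. The Paley--Zygmund inequality yields $\Pr[|Y_i|\ge\nu/2]\ge1/12$. By the Chernoff bound, this event occurs in at least $100L/24$ copies, except with probability $e^{-100L/96}\le2^{-L}$. Thus $s/240\le|A_i|\le s$ with probability at least $1-2^{1-L}$.

\emph{Choice of a batch.} Let $\delta_i=\bar\mu(\emptyset)-\mathbb{E}\bar\mu(A_i)\in[0,1]$. Some $i\le L$ satisfies $\delta_{i+1}\le2\delta_i+2^{-L}$, since otherwise $\delta_{L+1}>1$. Fix this $i$. The items preceding $j$ in $A_i$ lie in $A_i\setminus\{j\}$, and the $\mu_v$ are nonincreasing. By \eqref{eq:dominate}, the left side of \eqref{eq:batch} for $A_i$ has expectation at least $\mathbb{E}|A_i|\,(\bar\mu(\emptyset)-\delta_{i+1})$.

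Let $\Gamma$ be that left side minus $|A_i|\bar\mu(\emptyset)-2s(\bar\mu(\emptyset)-\bar\mu(A_i))$. Then
\[
\mathbb{E}\Gamma\ge-s\delta_{i+1}+2s\delta_i\ge-s2^{-L}.
\]
Also $\Gamma\le100LJ+2s\le|V|^5$ always, so outcomes of inadmissible length contribute at most $2|V|^{-5}$ to $\mathbb{E}\Gamma$. Hence some outcome of admissible length has $\Gamma\ge-6|V|^{-5}$. Since $6|V|^{-5}+3|V|^{-2}\le1/|V|$, it satisfies \eqref{eq:batch} for the original $p$.\hfill\QED

\subsection*{Proof of Lemma~\ref{lem:weak}:}
Let $\gamma_2=\gamma_1e^{-\gamma_1\eta}\ge\gamma e^{\eta}$. Define a $C^1$ function $\theta$ on $[0,1]$ as follows. On $[0,\eta]$, let $\theta(z)=e^{-\gamma_1z}$. On $[\eta,2\eta]$, let $-\theta'$ rise linearly from $\gamma_2$ to $1$. On $[2\eta,1]$, let $-\theta'=1$. Then $\theta'$ is $(1/\eta)$-Lipschitz, $0<\theta(1)\le2\eta$, and
\begin{equation}\label{eq:theta}
\max\{\gamma_2,\gamma_1\theta\}\le-\theta'\le1.
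\end{equation}
For $x\in[0,1]^V$, set
\begin{gather*}
y(x)=\frac{\gamma_1}{K}\big(x(V\setminus O)-(1-\eta)D(x)\big),\\
g(x)=\theta(x(O)/K)\,e^{-y(x)},
\end{gather*}
and let $F=1-g$ and $\hat f=\min\{F,1-\eta\}$. Throughout, $\delta_0$ is sufficiently small in terms of $\gamma$ and $\eta$. Note that $K\ge1/\delta_0$.

Definition~\ref{def:penalty} gives $D(x)\le x(V\setminus O)+\kappa$. So $y(x)\ge(\gamma_1\eta\,x(V\setminus O)-\kappa)/K$, and $e^{-y}\le2$. Parts (b) and (c) follow. Part (a) holds because $\kappa\le\eta K$, and it gives $\hat f(\emptyset)=0$. The partial derivatives of $F$ satisfy
\begin{equation}\label{eq:partials}
Ke^{y}\partial_vF=\begin{cases}\gamma_1\theta\,(1-(1-\eta)\partial_vD),&v\notin O,\\-\theta'-\gamma_1(1-\eta)\theta\,\partial_vD,&v\in O.\end{cases}
\end{equation}
By \eqref{eq:theta}, $\partial_vF\ge\gamma\eta g/K>0$ for all $v$, so $\hat f$ is monotone. By \eqref{eq:partials}, each $K\partial_vF$ is $\xi$-Lipschitz in every coordinate, where $\xi=2\beta+6/(\eta K)$. Note that $\xi\kappa\le(2+6/\eta)\delta_0$.

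Let $A,B$ be disjoint. If $g(B)\le\eta$, then $\hat f(A|B)=0$ and there is nothing to prove. Otherwise, put $Z=\partial_AF(B)\ge\gamma\eta^2|A|/K$. The Lipschitz bound gives
\begin{align}
\sum_{v\in A}F(v|B)&\ge Z-\xi|A|/K,\label{eq:singles}\\
F(A|B)&\le Z+\xi|A|^2/K.\label{eq:small}
\end{align}

For large $A$ we use convexity of $D$. The function $y$ is concave and nonincreasing in the coordinates of $O$, so $y(A|B)\le t$, where $t\triangleq\partial_{A\setminus O}y(B)\ge0$. Let $\rho\in[0,1]$ be the value of $\theta$ at $A\cup B$ divided by its value at $B$. Then
\begin{align*}
F(A|B)&\le g(B)(1-\rho e^{-t})\le g(B)(1-\rho+t)\\
&\le e^{-y(B)}|A\cap O|/K+\partial_{A\setminus O}F(B).
\end{align*}
By \eqref{eq:theta}, \eqref{eq:partials} and $\partial_OD\le\kappa$, we have $K\partial_{A\cap O}F(B)\ge\gamma_2e^{-y(B)}|A\cap O|-2\kappa$. Hence $\gamma_2F(A|B)\le Z+2\kappa/K$. Together with \eqref{eq:small}, this gives
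\[
\gamma_2F(A|B)\le Z+\frac{\min\{\xi|A|^2,2\kappa\}}{K}\le Z+\frac{\sqrt{2\xi\kappa}\,|A|}{K}.
\]
Let $\zeta=\sqrt{2\xi\kappa}/(\gamma\eta^2)$, which tends to $0$ with $\delta_0$. The last bound is at most $(1+\zeta)Z$, and the right side of \eqref{eq:singles} is at least $(1-\zeta)Z$. Therefore
\[
\sum_{v\in A}F(v|B)\ge\frac{1-\zeta}{1+\zeta}\,\gamma_2F(A|B)\ge\gamma F(A|B).
\]

It remains to account for the truncation. If $F(B+v)\ge1-\eta$ for some $v\in A$, then $\hat f(v|B)=\hat f(A|B)$. Otherwise $\hat f(v|B)=F(v|B)$ for all $v\in A$, while $\hat f(A|B)\le F(A|B)$. In both cases the inequality in Definition~\ref{def:ratio} holds for $\hat f$.\hfill\QED

\end{document}
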